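# On the Facets of the Cells Cut Out by Limited Precision Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract -** The threshold neurons with integer weights and bias in $[-p,p]$ divide $\mathbf R^n$ into convex cells. Enclosing a pattern in its cell takes one neuron per facet. This paper asks how many facets a cell can have and shows that the answer is bounded independently of $p$. Inside the unit $\ell_1$ ball, the maximum is exactly $2^n$ for every $n$ and every $p\ge2$. The same holds in the whole space if the bias may be any integer. With the bias in $[-p,p]$, the radius 1 is a sharp threshold: in every $\ell_1$ ball of fixed radius greater than 1, and in the whole space, the maximum is $(2-o(1))2^n$ when $n$ and $p$ both tend to infinity, at any relative rate.

**Keywords -** neural networks, integer weights, hyperplane arrangements, Farey diagrams, number of facets.

## 1. Introduction

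The hardware cost of a neural network depends on the length of its weights and on the number of its neurons. Restricting the weights to small integers lowers the first cost. It may raise the second, because the separating hyperplanes can no longer be placed freely.

[Draghici, 1997] studies this restriction by drawing all the hyperplanes with integer coefficients in $[-p,p]$. The diameters of the resulting cells are used to decide which problems can be solved. Their volumes are used to count bits, with each pattern enclosed in a cell. Neither quantity tells us how many neurons the enclosure takes. That number is the number of facets of the cell.

The literature offers partial information. In any arrangement, the average cell has fewer than $2n$ facets [Fukuda, 1991]. For integer normals in a Euclidean ball, the order of the total number of faces is given in [Bárány, 2018]. Individual cells have been studied in two special cases. In the plane with unrestricted bias, the arrangement is called a Farey diagram [Khoshnoudirad, 2015], and its cells are triangles or quadrilaterals [Abou-Jaoudé, 2013]. For $p=1$, the cells correspond to comparative probability orders [Maclagan, 1999; Conder, 2007], and the largest number of facets lies between order $1.618^n$ and $O(1.7088^n)$ [Chevyrev, 2013].

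How many neurons can a single cell require in general? Does the number grow with the precision? Does it depend on where the pattern lies?

Let $F_R(n,p)$ be the largest number of facets of a cell meeting the ball $\|x\|_1<R$. We prove that $F_1(n,p)=2^n$ for all $p\ge2$, that $F_R(n,p)\le2^{n+1}-2$ always, and that for fixed $R$

$$
\lim_{\min(n,p)\to\infty}\frac{F_R(n,p)}{2^n}=
\begin{cases}1&\text{if }0<R\le1,\\ 2&\text{if }1<R\le\infty.\end{cases}
$$

The upper bounds are short. Most of the work is the construction for $R>1$.

## 2. Theoretical considerations regarding the number of facets

Let $n,p\ge1$. A *neuron* is a nonzero vector $w=(w_0,\dots,w_n)\in\mathbf Z^{n+1}$ with all $|w_i|\le p$. We identify it with the function

$$w(x)=w_0+w_1x_1+\dots+w_nx_n,$$

and it fires when $w(x)\ge0$. A *cell* is a connected component of the set where no neuron vanishes. We speak of *free bias* when $w_0$ is allowed to be any integer.

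Each facet of a cell lies on the hyperplane of a unique neuron which has coprime entries and is positive on the cell. We call this neuron a *wall*. By polyhedral duality, the walls of a bounded cell correspond to the extreme rays of the cone generated by all the neurons positive on it.

**Proposition 1**

*Every cell has at most $2^{n+1}-2$ facets. A cell meeting the ball $\|x\|_1<1$ has at most $2^n$ facets. With free bias, every cell has at most $2^n$ facets.*

**Proof**

We first show that the difference of two distinct walls $a,b$ is never a neuron. If it were, it would have constant sign on the cell, say positive. Both terms in $a=b+(a-b)$ would then be nonnegative on the closed cell. Thus $b$ would vanish on the facet of $a$, giving $b=a$.

If $a_i$ and $b_i$ are both in $[1,p]$ or both in $[-p,0]$, then $|a_i-b_i|\le p$. Therefore a wall $a$ is determined by the set $\{i\in\{0,\dots,n\}:a_i>0\}$. After reflecting coordinates, we may assume that all $x_i$ are positive on the cell. The set is then nonempty, because $a$ is positive on the cell. It is not all of $\{0,\dots,n\}$, because $a$ vanishes on a facet. This gives the first bound.

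With free bias, the size of $a_0-b_0$ does not matter. A wall is then determined by $\{i\ge1:a_i>0\}$, which gives $2^n$.

Finally, the ball $\|x\|_1<1$ is bounded by hyperplanes of neurons, so it contains every cell that it meets. A hyperplane with $|w_0|>p$ and the other weights in $[-p,p]$ misses this ball. The cells in the ball are therefore also cells for free bias. QED.

**Proposition 2**

*Let $p\ge2$ and $q=p+1$, and let $g$ be coprime to $q$ with $2\le g\le p$. The point*

$$x=(g/q,\ g/q^2,\ \dots,\ g/q^n)$$

*satisfies $\|x\|_1<g/p$ and lies in a cell with exactly $2^n$ facets. Consequently, $F_1(n,p)=2^n$, and the maximum with free bias is also $2^n$. For $0<R<1$ we have $F_R(n,p)=2^n$ for all $n$ once $p$ is large enough in terms of $R$.*

For example, take $n=2$ and $p=g=3$. The walls around $(3/4,3/16)$ are $(-2,2,3)$, $(-2,3,-1)$, $(1,-2,3)$ and $(1,-1,-1)$. In general, there is one wall for each pattern of carries in an addition in base $q$.

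**Proof**

The norm bound follows by summing the geometric series. For every integer vector $w$,

$$q^nw(x)=q^nw_0+g\sum_{i=1}^n w_iq^{n-i}. \tag{1}$$

Suppose that $w(x)=0$ and $|w_i|\le p$ for $i\ge1$. The sum in (1) is divisible by $q^n$ and has absolute value less than $q^n$, so it is zero. Reducing repeatedly modulo $q$ gives $w_n=\dots=w_1=0$, and hence $w=0$. In particular, $x$ lies in a cell. This cell is bounded, since it lies in the unit $\ell_1$ ball.

For $0\le i\le n$, define $r_i\in\{1,\dots,g-1\}$ by $r_iq^{n-i}\equiv-1\pmod g$. Then $r_n=g-1$. For $1\le i\le n$ put

$$s_i=\frac{qr_{i-1}-r_i}{g}=\left\lfloor\frac{qr_{i-1}}g\right\rfloor .$$

Since $q/g>1$, we have $1\le s_i\le p-1$. For $c\in\{0,1\}^n$, set $c_{n+1}=1$ and define

$$w^c_0=gc_1-r_0,\qquad w^c_i=s_i+c_{i+1}-qc_i\quad(1\le i\le n).$$

All these entries are in $[-p,p]$. The sum in (1) telescopes and gives $w^c(x)=q^{-n}$. The map $c\mapsto w^c$ extends to an injective affine map of $\mathbf R^n$. Hence the $w^c$ are the $2^n$ vertices of a parallelepiped in an affine hyperplane not containing the origin.

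It remains to show that they generate every neuron $w$ positive at $x$. Write $w(x)=tq^{-n}$ with $t$ a positive integer. Write $(w_1,\dots,w_n)=v-u$ with $u,v\in G=\{0,\dots,p\}^n$.

From any point of $G$ we can choose the carries $c_n,\dots,c_1$, in this order, so that adding $(w_1^c,\dots,w_n^c)$ leads to a point of $G$. Make $t$ such steps from $u$, ending at $v'$, and let $w'$ be the sum of the $t$ neurons used. Then $(w-w')(x)=0$, and the last $n$ entries of $w-w'$ form $v-v'\in[-p,p]^n$. By the first paragraph, $w=w'$.

The walls are therefore exactly the $w^c$. The choice $g=p$ is always available. The least prime not dividing $p+1$ is $O(\log p)$, which gives the statement for $R<1$. The matching upper bounds are in Proposition 1. QED.

## 3. A sharp bound outside the unit $\ell_1$ ball

These results might suggest that $2^n$ is the maximum everywhere. We now show that the larger bound of Proposition 1 is asymptotically attained as soon as the radius exceeds 1. This happens even inside the Euclidean ball of radius $D\le1$ considered in [Draghici, 1997].

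**Proposition 3**

*For every $R>1$ and $0<D\le1$ there are constants $C_1,C_2>0$ with the following property. For all $n$ and $p$, some point $x$ with $\|x\|_1<R$ and $\|x\|_2<D$ lies in a cell with at least*

$$\left(1-C_1e^{-C_2\min(n,p)}\right)2^{n+1}$$

*facets.*

In Proposition 2 the walls were the vertices of an $n$-dimensional cube, up to an affine map. Here, in a suitable basis of $\mathbf Z^{n+1}$, they will include almost all the vertices of an $(n+1)$-dimensional cube.

**Proof**

By increasing $C_1$, we may assume that $\min(n,p)$ is large in terms of $R$ and $D$.

Fix an integer $N\ge10$ such that $\rho=(N+1)/(N-2)<R$, and put $\varepsilon=1/N$ and $m=2N+2$. Choose distinct primes $Z_1,\dots,Z_m>4N$, and let $Z$ be the largest. Put

$$h_b=\frac{Z_b-1}2,\qquad \delta=\frac1{5Z},\qquad \theta=\frac{1+\delta}2,\qquad \tau=\frac{\delta}{4Z}.$$

Note that $\delta<\varepsilon/20$. These numbers, and the constants in the $O$ notation below, depend only on $R$.

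Let $\gamma>0$ be sufficiently small in terms of $R$ and $D$. Let $k$ be the largest multiple of $N+1$ not exceeding $\min(n/2,\gamma p)$. Divide $\{k+1,\dots,n\}$ into blocks $J_1,\dots,J_m$, each of size at least $\lfloor n/(2m)\rfloor$. Set $z_i=1$ for $0\le i\le k$ and $z_j=Z_b$ for $j\in J_b$.

For $u=(u_0,\dots,u_n)$, define the linear forms

$$t=\frac{u_1+\dots+u_k}{k},\qquad y_i=u_i-z_it,$$

and

$$
\begin{aligned}
W_0&=(1+\varepsilon)y_0,\\
W_i&=(1+\varepsilon)y_i-(1-2\varepsilon)y_0 &&(1\le i\le k),\\
W_j&=y_j/\theta &&(k<j\le n).
\end{aligned}
$$

*Step 1. A change of basis.* We construct $B\in GL_{n+1}(\mathbf Z)$ such that, for all real $u$,

$$\|Bu/p-W(u)\|_\infty\le\eta\|u\|_\infty,\qquad\text{where }\eta=O(k/p). \tag{2}$$

Call the sum of the absolute values of the coefficients of a form its *size*. The forms $Y_i=ky_i$ have integer coefficients and size $O(k)$. With $P=\lfloor p/(Nk)\rfloor$, put

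$$
\begin{aligned}
M_0&=P(N+1)Y_0,\\
M_i&=P(N+1)Y_i-P(N-2)Y_0&&(1\le i\le k),\\
M_j&=\lfloor p/(\theta k)\rfloor\, Y_j&&(k<j\le n).
\end{aligned}
$$

Each $M_i-pW_i$ has size $O(k)$. The number $k/\rho$ is an integer, and $Y_1+\dots+Y_k=0$ gives

$$(k/\rho)M_0+M_1+\dots+M_k=0. \tag{3}$$

Let $f_i=u_i-z_iu_1$ for $0\le i\le n$, and let $f_{n+1}=u_1$. Then

$$Y_1=-(f_2+\dots+f_k),\qquad Y_i=kf_i+z_iY_1. \tag{4}$$

Define $w=Bu$ by

$$
\begin{aligned}
w_0&=M_0+f_0,\\
w_1&=M_1+f_{k+1},\\
w_i&=M_i+f_{k+1}+f_{i+1}&&(3\le i<k),\\
w_k&=M_k+f_{k+1}+Y_0,\\
w_j&=M_j+f_{j+1}&&(k<j\le n),\\
w_2&=f_3-(k/\rho)w_0-w_1-(w_3+\dots+w_k).
\end{aligned}
$$

The matrix $B$ is integral. Every $w_i-M_i$ has size $O(k)$, where for $i=2$ we use (3). This proves (2).

We now recover $u$ from $w$ by integer linear combinations. The last equation gives $f_3$. For $3\le i<k$,

$$w_i-w_1=P(N+1)kf_i+f_{i+1},$$

which gives $f_4,\dots,f_k$ in turn. Likewise, $w_k-w_1$ gives $Y_0$. Next $w_0$ gives $f_0$, and (4) gives $Y_1$ and $f_2$. Then $w_1$ gives $f_{k+1}$. Finally, by (4), the equations for $w_{k+1},\dots,w_n$ give $f_{k+2},\dots,f_{n+1}$ in turn. Since $u_i=f_i+z_if_{n+1}$, the matrix $B$ has an integral inverse.

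We take $\gamma$ small enough that $6Z\eta\le\delta$.

*Step 2. The neurons in the new basis.* Call $u\in\mathbf Z^{n+1}$ *admissible* if $Bu$ is a neuron. For such $u$, (2) gives $\|W(u)\|_\infty\le1+\eta\|u\|_\infty$. Also $|y_i|\le2\|W(u)\|_\infty$ for all $i$. It follows that $\|u\|_\infty\le2Z|t|+4$, and therefore

$$\|W(u)\|_\infty\le1+\tfrac\delta2\max(1,|t|). \tag{5}$$

When $|t|\le1$, this implies

$$|u_0-t|\le1-\varepsilon/2, \tag{6}$$

$$|u_i-\rho^{-1}u_0-(1-\rho^{-1})t|\le1-\varepsilon/2\qquad(1\le i\le k), \tag{7}$$

$$|u_j-Z_bt|\le\tfrac12+\delta\qquad(j\in J_b). \tag{8}$$

Suppose that $|t|<\varepsilon/2$. Then (6) gives $u_0=0$, and (7) gives $u_1=\dots=u_k=0$. Thus $t=0$, and (8) gives $u=0$, which is not admissible. So every admissible $u$ has $|t(u)|\ge\varepsilon/2$. We call an admissible $u$ *positive* if $t(u)>0$.

*Step 3. The pattern.* Define $X\in\mathbf R^{n+1}$ by the identity $X\cdot Bu=t(u)$. By Step 1, $kX$ is a nonzero integer vector, so $\|X\|_1\ge1/k$. By (2), the form $X\cdot W(u)$ has size at most

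$$1/p+\eta\|X\|_1\le\zeta\|X\|_1,\qquad\text{where }\zeta=k/p+\eta=O(\gamma).$$

Put $S=X_1+\dots+X_k$. In this form:

- the coefficient of $u_0$ is $(1+\varepsilon)X_0-(1-2\varepsilon)S$;
- the coefficient of $u_i$, for $1\le i\le k$, is $(1+\varepsilon)X_i-\nu$, with $\nu$ independent of $i$;
- the coefficient of $u_j$, for $j>k$, is $X_j/\theta$.

Hence

$$|S-\rho X_0|\le2\zeta\|X\|_1,\qquad \sum_{i=1}^k\Big|X_i-\frac Sk\Big|\le2\zeta\|X\|_1,\qquad \sum_{j>k}|X_j|\le\zeta\|X\|_1 .$$

Let $\xi\in\mathbf R^n$ have its first $k$ entries equal to $\rho/k$ and the others zero. Then $\|X-X_0(1,\xi)\|_1\le5\zeta\|X\|_1$. For $\zeta\le1/10$, this gives $\|X\|_1\le5|X_0|$. The point

$$x=(X_1,\dots,X_n)/X_0$$

is thus well defined, and $\|x-\xi\|_1\le25\zeta$. We have $\|\xi\|_1=\rho<R$ and $\|\xi\|_2=\rho/\sqrt k$. For small $\gamma$ and large $\min(n,p)$, it follows that $\|x\|_1<R$ and $\|x\|_2<D$.

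The neuron $Bu$ takes the value $t(u)/X_0$ at $x$. By Step 2, $x$ lies in a cell. This cell is bounded, because $x\in(-1,1)^n$. The neurons positive on it are, up to one common sign, the vectors $Bu$ with $u$ positive. Its number of facets is therefore the number of extreme rays of the cone generated by the positive $u$.

*Step 4. Most vertices of a cube are positive.* Let $Q$ be the set of the $2^{n+1}$ integer vectors $v$ with $v_i=(z_i\pm1)/2$ for all $i$. Thus $v_i\in\{0,1\}$ for $i\le k$, and $v_j\in\{h_b,h_b+1\}$ for $j\in J_b$. Call $v\in Q$ *good* if $|t(v)-1/2|\le\tau$ and $v$ takes both values on every block.

The mean of $k$ independent fair bits differs from $1/2$ by more than $\tau$ with probability at most $2e^{-2\tau^2k}$ [Hoeffding, 1963]. The proportion of $Q$ which is not good is therefore at most

$$2e^{-2\tau^2k}+m\,2^{1-\lfloor n/(2m)\rfloor}\le C_1e^{-C_2\min(n,p)}. \tag{9}$$

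For a good $v$ we have $|y_i|\le1/2+z_i\tau$. Consequently,

$$|W_i|\le(2-\varepsilon)(\tfrac12+\tau)\le1-\tfrac\delta4\quad(i\le k),\qquad |W_j|\le\frac{1+\delta/2}{1+\delta}\le1-\tfrac\delta4\quad(j>k).$$

Since $\eta\|v\|_\infty\le\eta Z\le\delta/6$, (2) shows that $v$ is admissible. It is positive because $t(v)>0$.

*Step 5. Every good vertex spans an extreme ray.* Fix a good $v$. In each block $J_b$, choose indices $j_b,l_b$ with $v_{j_b}=h_b$ and $v_{l_b}=h_b+1$. Define

$$\psi_b(u)=\frac{(h_b+1)u_{j_b}-h_bu_{l_b}}{h_b},\qquad \Phi=\psi_1+\dots+\psi_m .$$

Then $\Phi(v)=0$. We claim that every positive $u$ satisfies $\Phi(u)\ge0$, with equality only if $u\in Q$ and $u_{j_1}=h_1$.

First let $t>1$. By (5), $|y_j|\le\theta(1+\delta t/2)<t$ for $j>k$. Since $2h_b+1=Z_b$,

$$h_b\psi_b(u)=Z_bt+(h_b+1)y_{j_b}-h_by_{l_b}>0 .$$

Hence $\Phi(u)>0$.

Now let $\varepsilon/2\le t\le1$. By (8), on each block $u$ takes either one value or two consecutive values. In the second case we call the block *mixed*. Let $a_b$ be the smallest value of $u$ on $J_b$. Since $Z_b\varepsilon>4$,

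$$a_b\ge Z_b\varepsilon/2-1>h_b\varepsilon/2 .$$

On a block which is not mixed, $\psi_b=a_b/h_b>\varepsilon/2$. On a mixed block,

$$\psi_b\ge a_b/h_b-1,\qquad |2Z_bt-(2a_b+1)|\le2\delta . \tag{10}$$

Equality in the first inequality requires $u_{j_b}=a_b$. The second inequality follows by applying (8) to both values.

If at most one block is mixed, then $\Phi(u)>(m-1)\varepsilon/2-1>0$.

Suppose that at least two blocks are mixed. For any two of them, $J_b$ and $J_{b'}$, (10) gives

$$|(2a_b+1)Z_{b'}-(2a_{b'}+1)Z_b|\le4\delta Z<1 .$$

The integer on the left is zero, so the prime $Z_b$ divides the positive integer $2a_b+1$. Thus $a_b\ge h_b$, and $\psi_b\ge0$ on every mixed block. It follows that $\Phi(u)\ge0$.

Equality forces every block to be mixed, with $u_{j_b}=a_b=h_b$. Moreover, (6) and $0<t\le1$ give $u_0\in\{0,1\}$, and then (7) gives $u_1,\dots,u_k\in\{0,1\}$. So $u\in Q$, and the claim is proved.

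Suppose now that $v=\sum_r\lambda_ru^{(r)}$, with all $\lambda_r>0$ and all $u^{(r)}$ positive. By the claim, every $u^{(r)}$ lies in $Q$ and has $j_1$-th coordinate $h_1\ne0$. Comparing this coordinate gives $\sum_r\lambda_r=1$. A vertex of a cube is not a convex combination of other vertices, so every $u^{(r)}$ equals $v$.

The good vertices therefore span distinct extreme rays. Step 3 and (9) complete the proof. QED.

Propositions 1, 2 and 3 together give the limit stated in the Introduction.

## 4. Discussion

The number of facets has an exact meaning for layered threshold networks, in which only the first layer reads the input. Let a pattern $x$ lie in a bounded cell with $f$ facets. Place the negatives of the $f$ walls in the first layer, and follow them by one neuron with weights $-1$ and bias $0$. This network separates $x$ from everything outside its cell.

Conversely, put one pattern of the opposite class in each of the $f$ adjacent cells. Each is separated from $x$ by only one available hyperplane, so $f$ first layer neurons are necessary at any depth. For $p\ge2$ and patterns lying on no hyperplane, separating one pattern in the unit $\ell_1$ ball from finitely many others therefore takes exactly $2^n$ first layer neurons in the worst solvable case. With real weights, a thin slab, and hence two neurons, would suffice.

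For $n=2$ and free bias, Proposition 1 is the result of [Abou-Jaoudé, 2013] for equal weight ranges. A related planar theorem is in [Harned, 2023]. We know of no earlier bound independent of $p$ for $n\ge3$. Such a bound is not automatic. Our walls form a smallest set of examples specifying a *homogeneous* threshold function on the grid $\{-p,\dots,p\}^{n+1}$. For affine threshold functions on the same grid, the corresponding number can grow like $(\log p)^{n-1}$ [Chirkov, 2016].

Several ingredients have precedents. The incompatibility of two walls with a small difference underlies the bounds for $p=1$ in [Conder, 2007; Chevyrev, 2013]. Sorting lattice vectors by orthant is used for gap theorems in [Haynes, 2021]. Adding a shift to a dilated integer matrix, as in Step 1, is similar to the lifting construction of [Sloane, 2011].

The classical parity argument of Minkowski and Voronoi extends the upper bound to other weight constraints. Suppose that the neurons are the nonzero integer points of any convex body symmetric about the origin. If two distinct walls $a,b$ agree modulo 2, then $(a+b)/2$ and $(a-b)/2$ are neurons. After exchanging $a$ and $b$ if necessary, both are positive on the cell. Their sum is $a$, which is impossible as in Proposition 1. Every cell thus has at most $2^{n+1}-1$ facets. Proposition 3 shows that this general bound is asymptotically attained already by the cube.

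We have not determined the exact maximum for bounded bias outside the unit $\ell_1$ ball. For fixed $p\ge2$ our bounds locate it within a factor of two. For $p=1$, the gap in [Chevyrev, 2013] remains.

## 5. Conclusions

Raising the precision makes the cells smaller, but the number of neurons needed to enclose one of them stays bounded in terms of the dimension. For $p\ge2$, the worst case is exactly $2^n$ in the unit $\ell_1$ ball, where the limit on the bias has no effect. In any larger $\ell_1$ ball, this limit asymptotically doubles the worst case as the dimension and the precision grow.
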